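# Sharp limits on self-design in finite populations of AIs under η-locking

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris (2026) models recursive self-improvement as evolution on a tree of programs. He shows that bounded fitness converges to its maximum reachable value under "$\eta$-locking": with probability at least $\eta$, a child is a copy of its parent that can only clone itself. His population is infinite, and his AIs cannot react to one another. Here we study $\eta$-locking when generation $t$ has $N_t$ programs, sampled in proportion to fitness, and the unlocked AIs may coordinate and adapt their designs to the entire history.

Write $c=-\log(1-\eta)$. Suppose that $N_t$ is nondecreasing, outgrows every power of $\log t$, and satisfies $N_{t+1}/N_t\to e^\kappa$ with $\kappa<c$. We prove that, almost surely, either self-design stops forever or log mean fitness is at least $(A(\kappa)-o(1))\sum_{s<t}1/\log N_s$. The constant $A(\kappa)$ is explicit and optimal, with $A(0)=c^2/2$. In this setting, if fitness is bounded capability plus deception, endless self-design implies that deception supplies asymptotically all of the mean fitness.

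For a constant population $N\to\infty$, with fitness at most $R$ times its initial value, the longest achievable lifetime of self-design is $(m(\log R/c)+o(1))(\log N)/c$ generations, where $m$ is the renewal function of the uniform distribution. If the fitness ceiling instead rises at exponential rate $\theta c^2/(2\log N)$, this lifetime jumps from $O(\log N)$ for $\theta<1$ to $\exp(N^{1-1/\theta+o(1)})$ for $\theta>1$.

## 1 Introduction

When AIs design their successors and compete for computing resources, their traits become subject to selection (Hendrycks 2023). In biology, the first guide to what selection does is Fisher's fundamental theorem, which says that mean fitness cannot fall when there is no mutation (Fisher 1930). Harris (2026) sought a counterpart for self-designing AIs, whose children can differ arbitrarily from their parents. He showed that fitness can decline in general. If fitness is bounded and a fixed fraction of offspring are locked copies, however, it converges to the best value reachable by any sequence of designs.

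That theorem relies on a population in which an arbitrarily small share can go on reproducing. Locked copies take over, and the search for better programs is carried on by an exponentially small remainder. With finite compute, a remainder of less than one program does not exist. The mechanism that preserves past gains can therefore end self-design altogether. Harris also notes that his model excludes communication between AIs, and design strategies that respond to the population. These omissions matter here, because AIs facing extinction could use such strategies to postpone it.

This paper determines how long self-design can last under $\eta$-locking, and what it takes for it to last forever. We use a finite population with fitness-proportional sampling, in which locked copies keep their fitness. The unlocked programs may follow any joint strategy. With $c=-\log(1-\eta)$, we prove the following.

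- **Self-design either stops or forces fitness to diverge at an explicit rate** (Theorem 6.2). This holds almost surely, for every strategy, when the population grows regularly, faster than every power of $\log t$, and at an exponential rate $\kappa<c$. The rate of divergence is optimal, including its constant.
- **Within this class of growth schedules, $c$ is the critical rate of compute growth for bounded fitness** (Corollary 6.3). Below it, only finitely many programs are ever designed, and convergence to an unattained optimum fails almost surely. Above it, self-design can continue forever.
- **With a large constant population and a fixed fitness ceiling, the maximal lifetime of self-design has an exact leading term** (Theorem 7.3). It is attained by raising fitness gradually, on an explicit schedule.
- **With a large constant population and a rising ceiling, there is a phase transition at the rate $c^2/(2\log N)$** (Theorem 7.4). We also find the exact exponent of the lifetime above the transition.

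The bounds that hold for all strategies come from one inequality (Theorem 4.4): unlocked programs must keep improving just to avoid being displaced by copies of their own ancestors. We name it after the Red Queen of Van Valen (1973).

Other recent work on AI evolution treats different questions. Lo and Zhao (2026) compare adaptation speeds under specified learning and search rules. Cadotte (2026) bounds the burden of unauthorized reproduction. Hintze (2026) observes simulated self-replicating networks freezing into perfect copiers. The closest mathematical precedents come from population genetics, and are discussed in Section 2.2.

## 2 Locking in an infinite population

In Harris's model, a program $n$ has fitness $f_n$ and proposes a child $n'$ with probability $Q_{n'n}$. Abundances evolve by $\mathbf y(t+1)=\mathbf Q\operatorname{diag}(f)\,\mathbf y(t)$. Under $\eta$-locking, each program sends at least a fraction $\eta$ of its offspring onto a ray of exact copies. If the supremum $f^*$ of reachable fitness is finite and positive, then the mean fitness $\langle f(t)\rangle$ tends to $f^*$, even when no program attains it. If $f^*=\infty$, he obtains $\limsup\langle f(t)\rangle=\infty$.

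### 2.1 The lead of a locked copy

Consider a *spine*: the unlocked program of generation $t$ has fitness $e^{\psi_t}$, and exactly a fraction $\eta$ of its offspring are locked. Compare the descendants of the copies made from generation $s$ with the unlocked population at a later time $t$. The ratio of their abundances is $\eta e^{D_\psi(s,t)}$, where

$$
D_\psi(s,t):=\sum_{r=s}^{t-1}(c+\psi_s-\psi_r).
$$

We call $D_\psi$ the **lead**. The copies gain $c$ per generation because they lose no offspring to locking. The unlocked programs can make this up only by becoming fitter.

This suggests that, among $N$ programs, self-design ends when some lead exceeds $\log N$. For $\psi_t=\gamma t$ the largest lead is about $c^2/(2\gamma)$, which points to the critical rate $c^2/(2\log N)$. This is only a heuristic. A strategy could use many fitness values at once, lower fitness on purpose, or exploit the chance loss of rare locked copies. We will show that none of these helps to leading order.

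### 2.2 Relation to traveling waves of adaptation

Following logarithmic abundances, with a cutoff at one individual, is the basic idea of the theory of rapid adaptation (Desai and Fisher 2007; Durrett and Mayberry 2011). A balance similar to the one above governs the emergence of large clones in partly sexual populations (Neher et al. 2013). The uniform renewal function of Section 7 also appears in Schweinsberg (2017), where it describes the accumulation of beneficial mutations over time. These works analyze a given mechanism of variation. Our problem is to optimize over all mechanisms, including ones that observe the population.

## 3 Modeling self-design with finite compute

### 3.1 Formal model

Fix $\eta\in(0,1)$ and deterministic integers $2\le N_0\le N_1\le\cdots$. Generation $t$ consists of $N_t$ programs. Each has a fitness in $[0,\infty)$ and is either **locked** or a **designer**. Generation $0$ consists of designers of fitness $1$.

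Each program of generation $t+1$ independently draws a parent from generation $t$, with probability proportional to fitness.

- The child of a locked program is locked and has its parent's fitness.
- The child of a designer is, independently with probability $\eta$, locked with its parent's fitness. Otherwise it is a designer.

A **strategy** then assigns fitnesses to the new designers. It may use the whole history, the draws just made, and randomness of its own, but not future draws. If all fitnesses are zero, the process halts. The **lifetime of self-design** is

$$
\tau:=\inf\{t:\text{generation }t\text{ has no designer of positive fitness}\}.
$$

Nothing is designed after generation $\tau$.

Strategies can represent communication, coalitions, and reuse of code from other lineages. They also include the finite-population version of every $\eta$-locking tree, with the root's fitness scaled to $1$. To see this, write each column of $\mathbf Q$ as $\eta$ times the locking transition plus $1-\eta$ times a remainder, and let the strategy sample from the remainder. If this produces a copy, we treat it as a designer that chooses to copy itself. Upper bounds on $\tau$ therefore apply to all such trees.

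The **spine strategy** with profile $\psi$ gives every designer of generation $t$ the fitness $e^{\psi_t}$. All our survival results use spines, so they also hold within Harris's class of trees.

### 3.2 Notation and standard inequalities

Let $\mathcal F_t$ be the history through generation $t$. Write $b_t=\log N_t$, and let $w_t=\langle f(t)\rangle$ be the mean fitness. For $t<\tau$, let $M_t$ be the number of designers and $d_t$ their mean fitness, and put

$$
u_t=\frac{M_t}{N_t},\qquad \varphi_t=\log d_t,\qquad v_t=\frac{u_td_t}{w_t},\qquad \mu_t=N_{t+1}v_t .
$$

Thus $\mu_t$ is the expected number of children of designers. Given $\mathcal F_t$,

$$
M_{t+1}\sim\operatorname{Bin}\bigl(N_{t+1},(1-\eta)v_t\bigr),\qquad\text{and}\qquad \mu_t\ge M_t\,d_t/w_t. \tag{1}
$$

For $X\sim\operatorname{Bin}(N,q)$ we use Hoeffding's inequality, $\mathbb P(X/N\le q-x)\le e^{-2Nx^2}$ for $x\ge0$. We also use the Chernoff bounds: for each $\delta>0$ there is $c_\delta>0$ with

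$$
\mathbb P(X\le e^{-\delta}Nq)\le e^{-c_\delta Nq},\qquad \mathbb P(X\ge x)\le e^{-c_\delta x}\quad\text{for }x\ge e^\delta Nq .
$$

## 4 The Red Queen inequality

Throughout this section the strategy is arbitrary. We fix $\delta\in(0,\tfrac12]$ and put $\rho=\eta\delta/4$.

### 4.1 Bottlenecks

Sampling noise is large when the designers have few children. They cannot be in this position often, because each occasion risks ending self-design.

**Lemma 4.1 (Bottlenecks are rare).** *For every $\zeta\in(0,1)$ and every finite set $I$ of times,*

$$
\sum_{t\in I}\mathbb E\bigl[\eta^{\zeta\mu_t};\,t<\tau\bigr]\le |I|^{1-\zeta}.
$$

*Proof.* On $\{t<\tau\}$, (1) and the weighted arithmetic-geometric mean inequality give

$$
\mathbb P(\tau=t+1\mid\mathcal F_t)\ge(1-v_t+\eta v_t)^{N_{t+1}}\ge\eta^{\mu_t}.
$$

Hence the numbers $q_t=\mathbb E[\eta^{\mu_t};t<\tau]$ sum to at most $1$. By concavity, the sum in the statement is at most $\sum_{t\in I}q_t^\zeta\le|I|^{1-\zeta}$. ∎

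### 4.2 Locked copies hold up mean fitness

We first consider copies that make up a positive share of the population.

**Lemma 4.2 (Mean fitness cannot fall far within a window).** *For $j\ge0$ and $k\ge1$ there is an event $B_{j,k}$, of probability at most $k\exp(-2\rho^2N_j/k^2)$, outside which the following holds. Whenever $j\le t\le j+k$ and $t<\tau$,*

$$
w_t\ge\frac\rho2\,w_j,\qquad \sum_{r=j}^{t-1}\log\frac{w_j}{w_r}\le\delta(t-j)+\log\frac e\rho .
$$

*Proof.* Suppose $j<\tau$, and put $a=e^{-\delta}w_j$. Let $h_r$ be the share of generation $r$ that is locked with fitness at least $a$. For $j\le r<\tau$, the count $N_{r+1}h_{r+1}$ is binomial given $\mathcal F_r$. Call its success probability $p_r$.

Programs of fitness below $a$ carry at most a fraction $e^{-\delta}$ of the total fitness of generation $j$. So $p_j\ge\eta(1-e^{-\delta})\ge2\rho$. We also have

$$
p_r\ge a h_r/w_r,\qquad p_r\ge\min(h_r,\eta). \tag{2}
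$$

The first bound counts only children of locked programs. For the second, let $X$, $Y$ and $W$ be the total fitnesses of the locked programs at or above $a$, the designers at or above $a$, and all programs below $a$. Then $p_r=(X+\eta Y)/(X+Y+W)$. Since $X\ge ah_rN_r$ and $W\le a(1-h_r)N_r$, we have $X\ge h_r(X+W)$, which gives the bound.

Let $B_{j,k}$ be the event that $h_{r+1}<p_r-\rho/k$ for some $r<\tau$ in $[j,j+k)$. Hoeffding's inequality bounds its probability as claimed. Outside it, induction using (2) and $2\rho\le\eta$ gives

$$
h_r\ge2\rho-(r-j)\rho/k\ge\rho\qquad(j<r\le t).
$$

The case $t=j$ of the lemma is trivial. For $t>j$ we obtain $w_t\ge a\rho\ge\rho w_j/2$. Moreover, for $j<r<t$,

$$
\frac a{w_r}\le\frac{p_r}{h_r}\le\Bigl(1+\frac1k\Bigr)\frac{h_{r+1}}{h_r}.
$$

The product of the right-hand sides is at most $e/\rho$, which proves the second assertion. ∎

When designers are rare, their copies are also rare and may be lost by chance. The next lemma controls this by an exponential supermartingale.

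**Lemma 4.3 (Copies of the designers become established).** *On $\{s<\tau\}$, put $a=e^{-2\delta}d_s$, and let $\sigma$ be the first $r>s$ with $r\ge\tau$ or $w_r>a$. There is an event $E_s\subseteq\{s<\tau\}$ with*

$$
\mathbb P(E_s\mid\mathcal F_s)\le\exp(-\eta\delta^2\mu_s/8)
$$

*such that, on $\{s<\tau\}\setminus E_s$, every finite $t$ with $s<t\le\sigma$ satisfies*

$$
v_s\prod_{r=s+1}^{t-1}\frac a{w_r}\le\frac2\rho .
$$

*Proof.* Condition on $\mathcal F_s$. Now let $h_t$ be the share that is locked with fitness at least $e^\delta a$. Designers below this threshold carry at most a fraction $e^{-\delta}$ of the designers' total fitness at time $s$. Hence $\mathbb E[h_{s+1}\mid\mathcal F_s]\ge p:=2\rho v_s$.

For $s<t\le\sigma$, set

$$
P_t=\prod_{r=s+1}^{t-1}\frac a{w_r}\ge1,\qquad z_t=\frac{\delta N_{s+1}}{P_t}.
$$

Then $z_t$ is known at time $t-1$, and $z_t\le\delta N_t$. If $Nh\sim\operatorname{Bin}(N,q)$ and $0\le z\le\delta N$, then

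$$
\mathbb E e^{-zh}\le\exp\bigl(-Nq(1-e^{-z/N})\bigr)\le\exp(-e^{-\delta}zq).
$$

For $s<t<\sigma$, the success probability for $h_{t+1}$ is at least $e^\delta ah_t/w_t$, and $z_{t+1}=z_tw_t/a$. Thus $e^{-z_th_t}$, started at $s+1$ and stopped at $\sigma$, is a nonnegative supermartingale. Its initial expectation is at most $\exp(-\delta N_{s+1}p/2)$.

Let $E_s$ be the event that $P_t>4/p$ for some $t\le\sigma$. Since $h_t\le1$, the supermartingale then exceeds $\exp(-\delta N_{s+1}p/4)$. By the maximal inequality, this has probability at most $\exp(-\delta N_{s+1}p/4)=\exp(-\eta\delta^2\mu_s/8)$. ∎

### 4.3 Designers must outrun their copies

We now show that the lead bound of Section 2.1 holds for the random profile $\varphi$ of any strategy, up to errors that are small on average. Write

$$
B^*_{s,k}=\bigcup_{j=s}^{s+k-1}B_{j,k},\qquad\text{so that}\qquad \mathbb P(B^*_{s,k})\le k^2\exp(-2\rho^2N_s/k^2). \tag{3}
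$$

**Theorem 4.4 (Red Queen inequality).** *There are constants $k_0\ge2$, $C<\infty$ and $\zeta\in(0,1)$, depending only on $\eta$ and $\delta$, and random variables $Z_t\ge0$, vanishing for $t\ge\tau$, such that*

$$
\mathbb E[Z_t\mid\mathcal F_t]\le C\eta^{\zeta\mu_t}\ \text{ on }\{t<\tau\},\qquad \sum_{t\in I}\mathbb EZ_t\le C|I|^{1-\zeta} \tag{4}
$$

*for every finite set $I$, and the following holds. For all $s\ge0$ and $k\ge k_0$, on $\{\tau>s+k\}\setminus B^*_{s,k}$,*

$$
\frac1k\sum_{r=s}^{s+k-1}\log w_r\ \ge\ \varphi_s-\frac1k\log\frac1{u_s}-4\delta-Z_s, \tag{5}
$$

$$
\frac1k\sum_{r=s}^{s+k-1}(\varphi_r-\varphi_s)\ \ge\ c-\frac1k\log\frac1{u_{s+k}}-5\delta-Z_s-\frac1k\sum_{r=s}^{s+k-1}Z_r. \tag{6}
$$

*Proof.* For $t<\tau$, put

$$
\xi_t=\log\frac{M_{t+1}}{(1-\eta)\mu_t},\qquad Z_t=\mathbf 1_{E_t}\log^+\mu_t+(\xi_t-\delta)^+ .
$$

For $y\ge\delta$, the Markov and Chernoff bounds give

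$$
\mathbb P(\xi_t\ge y\mid\mathcal F_t)\le\min\bigl(e^{-y},e^{-c_\delta(1-\eta)\mu_t}\bigr)\le e^{-y/2}e^{-c_\delta(1-\eta)\mu_t/2}.
$$

Integrating over $y$ and using Lemma 4.3, we get

$$
\mathbb E[Z_t\mid\mathcal F_t]\le(\log^+\mu_t)\,e^{-\eta\delta^2\mu_t/8}+2e^{-c_\delta(1-\eta)\mu_t/2}.
$$

This gives the first part of (4) for suitable $C$ and $\zeta$. Lemma 4.1 gives the second.

Next we claim that, on $\{\tau>s+k\}\setminus B^*_{s,k}$,

$$
\log u_s+\sum_{r=s}^{s+k-1}\log\frac{d_s}{w_r}\le3\delta k+\log\frac{2e}{\rho^2}+kZ_s. \tag{7}
$$

First suppose that $E_s$ occurs. By (1), $\log(d_s/w_s)\le\log\mu_s\le Z_s$. Then (7) follows from Lemma 4.2 with $j=s$, and $u_s\le1$.

Now suppose that $E_s$ does not occur, and let $j=\min(\sigma,s+k)$. Lemma 4.3 gives

$$
\log u_s+\sum_{r=s}^{j-1}\log\frac{d_s}{w_r}\le2\delta(j-s)+\log\frac2\rho .
$$

If $j<s+k$, then $w_j>e^{-2\delta}d_s$. Lemma 4.2 then bounds the remaining terms by $3\delta(s+k-j)+\log(e/\rho)$. This proves (7), and (5) follows with $k_0=\delta^{-1}\log(2e/\rho^2)$.

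Finally, the definition of $\xi_r$ gives the identity

$$
\varphi_r=c+\log w_r+\log u_{r+1}-\log u_r-\xi_r .
$$

Average it over $s\le r<s+k$, and apply (5) and $\xi_r\le\delta+Z_r$. The terms in $\log u_s$ cancel, leaving (6). ∎

Inequality (5) is a finite-population form of the regret bound for multiplicative weights, whose connection with selection is discussed by Chastain et al. (2014). No bound on fitness was assumed, and the designers may be as few as one.

## 5 Criteria for extinction and survival

### 5.1 Comparison with a test profile

Inequality (6) compares $\varphi_s$ with an average over the following window. To chain these comparisons, we use an auxiliary random walk on generations.

Fix integers $s_0<T$ and integer window lengths $k_s\ge k_0$ for $s_0\le s<T$. Put $T^*=\max_s(s+k_s)$. The walk starts at $s_0$, steps from $s$ to a uniform point of $\{s,\dots,s+k_s-1\}$, and stops on reaching $[T,\infty)$.

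Let $V(s)$ be the expected number of steps starting at $s$, let $G(r)$ be the expected number ending at $r$, and let $n=\sum_sV(s)$. These numbers do not depend on the population. They satisfy

$$
V(s)=\mathbf 1_{s=s_0}+G(s)\quad(s<T),\qquad G(r)=\sum_{s:\,s\le r<s+k_s}\frac{V(s)}{k_s}. \tag{8}
$$

The walk never moves backward, and it stays in place with probability at most $1/2$. Therefore

$$
V,G\le2,\qquad G\le\frac n{\min_sk_s},\qquad n\ge\max\Bigl(1,\frac{T-s_0}{\max_sk_s}\Bigr). \tag{9}
$$

**Proposition 5.1 (Surviving designers overtake a profile whose leads are too large).** *Let $\psi$ be any real sequence. Suppose that $\tau>T^*$ and that none of the events $B^*_{s,k_s}$, $s_0\le s<T$, occurs. Put*

$$
\Delta_s=\frac{D_\psi(s,s+k_s)-\log(1/u_{s+k_s})}{k_s}\ \ge\ \frac{D_\psi(s,s+k_s)-b_{s+k_s}}{k_s}.
$$

*Then*

$$
\max_{T\le r<T^*}(\varphi_r-\psi_r-Z_r)\ \ge\ \varphi_{s_0}-\psi_{s_0}-Z_{s_0}+\sum_sV(s)(\Delta_s-5\delta)-2\sum_rG(r)Z_r. \tag{10}
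$$

*Proof.* Fix the outcome of the population process, and put $x_r=\varphi_r-\psi_r$. By (6), the mean change of $x$ in a step of the walk from $s$ is at least

$$
\Delta_s-5\delta-Z_s-\frac1{k_s}\sum_{r=s}^{s+k_s-1}Z_r .
$$

The numbers $G(r)$, $r\ge T$, form the distribution of the walk's final position. Multiplying by $V(s)$, summing, and using (8) gives

$$
\sum_{r\ge T}G(r)x_r-x_{s_0}\ge\sum_sV(s)(\Delta_s-5\delta)-Z_{s_0}-\sum_{r<T}G(r)Z_r-\sum_rG(r)Z_r .
$$

Subtract $\sum_{r\ge T}G(r)Z_r$ from both sides, and bound the average of $x_r-Z_r$ by its maximum. ∎

### 5.2 Survival of a spine

The converse is that a profile whose leads stay below $\log N_t$, with some room to spare, can be followed.

**Proposition 5.2 (A spine with small leads survives).** *Let $\psi$ be nondecreasing with $\psi_0=0$. Let $\delta\in(0,\frac12]$, $\beta\in(0,1)$ and $T\le\infty$, and suppose that*

$$
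D_\psi(s,t)+2\delta(t-s)\le\beta b_t\qquad\text{for all integers }0\le s<t\le T. \tag{11}
$$

*Under the spine strategy, the probability that $\tau$ is finite and at most $T$ is at most*

$$
\sum_{t<T}(2t+3)\exp\bigl(-c'N_t^{1-\beta}/\log N_t\bigr),
$$

*where $c'>0$ depends only on $\eta$ and $\delta$.*

*Proof.* We follow two families of locked programs for each $s$. *Cohort $s$* consists of the locked children of the designers of generation $s$, and their descendants. *Stock $s$* consists of all locked programs of generation $s$, and their descendants. Members of either family have fitness at most $e^{\psi_s}$.

Put $\lambda_t=(1-\eta)\mu_t$. Since $w_t\le d_t$, (1) gives $\lambda_t\ge(1-\eta)M_t$. Call the step from $t$ to $t+1$ *regular* if $M_{t+1}\ge e^{-\delta/2}\lambda_t$ and each of the $2t+2$ families with $s\le t$ has size

$$
X_{t+1}\le\max\bigl(e^{\delta/2}\,\mathbb E[X_{t+1}\mid\mathcal F_t],\ e^{-\delta/2}\lambda_t\bigr).
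$$

By the Chernoff bounds, the step is irregular with conditional probability at most $(2t+3)e^{-c''M_t}$, where $c''=c''(\eta,\delta)>0$.

For a family with index $s$, put $y_r=\log^+(X_r/M_r)$, taking $y_s=0$ for a cohort. A regular step from $r\ge s$ gives

$$
y_{r+1}\le\max(0,y_r+e_r),\qquad e_r:=c+\delta+\psi_s-\psi_r .
$$

This includes the birth of a cohort, whose expected size is $\eta e^c\lambda_s$. The sequence $e_r$ is nonincreasing. So if a sum $e_j+\dots+e_{t-1}$ is positive, all earlier terms are positive. When all steps before $t$ are regular, iteration therefore gives

$$
y_t\le\max\bigl(0,\ y_s+D_\psi(s,t)+\delta(t-s)\bigr)\le\max\bigl(0,\ y_s+\beta b_t-\delta(t-s)\bigr).
$$

Each cohort thus has size at most $M_tN_t^\beta$ at time $t$. Let $W=\lceil2b_t/\delta\rceil$. If $t\ge W$, stock $t-W$ has $y_{t-W}\le b_t$, and so has size at most $M_t$ at time $t$. Every locked program lies in this stock or in one of at most $W$ recent cohorts. Hence

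$$
N_t\le M_t\bigl(2+WN_t^\beta\bigr).
$$

So $M_t$ is at least a constant times $N_t^{1-\beta}/\log N_t$ as long as all earlier steps are regular. A regular step leaves at least one designer. Summing over the time of the first irregular step completes the proof. ∎

## 6 Growing compute

**Definition 6.1 (Regular growth).** The nondecreasing sequence $N_t$ **grows regularly at rate** $\kappa\in[0,\infty)$ if

$$
\log\frac{N_{t+1}}{N_t}\to\kappa,\qquad \frac{\log N_t}{\log\log t}\to\infty .
$$

For such a sequence, put

$$
\Lambda_t=\sum_{s<t}\frac1{\log N_s}.
$$

This tends to infinity, since $b_t=O(t)$. Define $A(0)=c^2/2$. For $0<\kappa<c$, define $A(\kappa)=\kappa\alpha$, where $\alpha$ is the unique positive solution of

$$
\alpha\log(1+c/\alpha)=c-\kappa. \tag{12}
$$

The following is the central theorem of the paper.

**Theorem 6.2 (Self-design stops, or fitness diverges at a sharp rate).** *Suppose that $N_t$ grows regularly at rate $\kappa$.*

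*(i) If $\kappa<c$, then for every strategy, almost surely,*

$$
\tau<\infty\qquad\text{or}\qquad\liminf_{t\to\infty}\frac{\log\langle f(t)\rangle}{\Lambda_t}\ge A(\kappa).
$$

*(ii) If $\kappa<c$ and $a>A(\kappa)$, the spine with $\psi_t=a\Lambda_t$ has $\mathbb P(\tau=\infty)>0$. Since it has $\log\langle f(t)\rangle\le a\Lambda_t$, the constant in (i) is optimal.*

*(iii) If $\kappa>c$, the spine of constant fitness has $\mathbb P(\tau=\infty)>0$.*

*Proof.* We first compute the leads of $\psi=a\Lambda$. Put

$$
\ell(y)=\int_0^y\frac{dz}{1+\kappa z},\qquad J(y)=\int_0^y\ell(z)\,dz .
$$

As $s\to\infty$, uniformly for $y=k/b_s$ in a bounded interval, regular growth and Riemann summation give

$$
\frac{b_{s+k}}{b_s}=1+\kappa y+o(1),\qquad \Lambda_{s+k}-\Lambda_s=\ell(y)+o(1),\qquad \frac{D_\psi(s,s+k)}{b_s}=cy-aJ(y)+o(1). \tag{13}
$$

For $\kappa<c$, write $A=A(\kappa)$ and $y_*=c/A$. Then

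$$
cy-AJ(y)\le1+\kappa y\quad\text{for all }y\ge0,\text{ with equality at }y_*. \tag{14}
$$

Indeed, $(c-\kappa)y-AJ(y)$ is concave, and its derivative vanishes at $y_*$ because $A\ell(y_*)=c-\kappa$. For $\kappa=0$ its value there is $c^2/(2A)=1$. For $\kappa>0$, the identity $\kappa J(y)=(1+\kappa y)\ell(y)-y$ gives $AJ(y_*)=(c-\kappa)y_*-1$, so the value is again $1$.

**Part (i).** Fix $0<a<A$, and take $\psi=a\Lambda$ and $k_s=\lceil y_*b_s\rceil$. By (13) and (14), there is $\varepsilon\in(0,1)$ such that

$$
D_\psi(s,s+k_s)-b_{s+k_s}\ge\varepsilon k_s
$$

for all large $s$. Take $\delta=\varepsilon/10$.

Two facts hold almost surely. First, only finitely many of the events $B_{j,k}$ with $k\le b_j^2$ occur. This follows from the Borel–Cantelli lemma, because regular growth makes $\sum_jb_j^4\exp(-2\rho^2N_j/b_j^4)$ finite.

Second, (4) shows that $\sum_i2^{-i}\sum_{r<2^i}Z_r$ has finite expectation, so $\sum_{r<t}Z_r=o(t)$. The weights $1/b_r$ are nonincreasing and have a divergent sum. Summation by parts therefore gives

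$$
\sum_{r<t}Z_r/b_r=o(\Lambda_t). \tag{15}
$$

Fix an outcome with these two properties and with $\tau=\infty$. Choose $s_0$ so large that Proposition 5.1 applies for every $T>s_0$, with all $\Delta_s\ge\varepsilon$. The implied constants below do not depend on $T$.

We need two estimates for the walk. Each step increases $\Lambda$ by at most $(k_s-1)/b_s\le y_*$, so

$$
n\ge(\Lambda_T-\Lambda_{s_0})/y_* .
$$

Next fix $r$, and consider the times $s$ with $s\le r<s+k_s$. By (13), they satisfy $b_r=O(k_s)$. Steps from these times start and end in $(r-k_r,r+k_r)$, so their total length is at most $2k_r$. A step from $s$ has mean length at least $k_s/4$. The sum of $V(s)k_s$ over these times is therefore at most $8k_r$, and (8) gives $G(r)=O(k_r/b_r^2)=O(1/b_r)$.

Since $\Lambda_{T^*}=\Lambda_T+O(1)$, these estimates and (15) show that the right side of (10) is at least $\varepsilon\Lambda_T/(2y_*)-o(\Lambda_T)$. For every large $T$, there is thus some $r\in[T,T+k_T)$ with $\varphi_r-Z_r\ge\psi_T$. Apply (5) to the window of length $k_r$ starting at $r$. It yields a time $i$ with

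$$
T\le i\le T+C_1b_T,\qquad \log w_i\ge\psi_T-1/y_*-4\delta,
$$

where $C_1$ is a constant.

It remains to pass to all times. Given a large $t$, let $T$ be the largest integer with $T+C_1b_T\le t$, and take $i$ as above. Then $t-T=O(b_T)$, so $\psi_t-\psi_T=O(1)$ and $0\le t-i\le b_i^2$. Lemma 4.2 gives $w_t\ge\rho w_i/2$. Hence $\log w_t\ge a\Lambda_t-O(1)$. Letting $a$ increase to $A$ along a sequence proves (i).

**Parts (ii) and (iii).** We claim that, for some $\delta$, some $\beta<1$ and all large $t_0$, the inequality in (11) holds whenever $t_0\le s<t$. In (iii) this is immediate, because $D_\psi(s,t)\le ct$ and $b_t\sim\kappa t$.

In (ii), choose $Y$ with $a\ell(Y)>c+2$. Since $a>A$, (14) gives $cy-aJ(y)<1+\kappa y$ for all $y\ge0$. By compactness there are $\delta\in(0,\frac12]$ and $\beta\in(0,1)$ with

$$
(c+2\delta)y-aJ(y)<\beta(1+\kappa y)\qquad(0\le y\le Y+1).
$$

By (13), the claim holds for $t-s\le(Y+1)b_s$. For $r-s\ge Yb_s$, the terms $c+2\delta+\psi_s-\psi_r$ are negative. As $b_t$ is nondecreasing, the claim extends to all larger $t$.

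With positive probability, no child is locked in the first $t_0$ generations. On this event, restart at $t_0$ and divide all fitnesses by $e^{\psi_{t_0}}$. Proposition 5.2 bounds the conditional probability of $\tau<\infty$ by

$$
\sum_{t\ge t_0}(2t+3)\exp\bigl(-c'N_t^{1-\beta}/\log N_t\bigr).
$$

This is the tail of a convergent series, so it is below $1$ for large $t_0$. ∎

The theorem gives an exchange rate between compute and fitness.

| Population $N_t$ | Critical growth of $\log\langle f(t)\rangle$ for endless self-design |
|---|---|
| $\approx t^p$, $p>0$ | $c^2t/(2p\log t)$ |
| $\approx\exp(t^p)$, $0<p<1$ | $c^2t^{1-p}/(2(1-p))$ |
| $\approx e^{\kappa t}$, $0<\kappa<c$ | $\alpha\log t$, with $\alpha$ from (12) |
| $\approx e^{\kappa t}$, $\kappa>c$ | none needed |

**Corollary 6.3 (Bounded fitness and subcritical compute allow only finitely many designs).** *Suppose that $N_t$ grows regularly at a rate $\kappa<c$ and that fitness is bounded. Then $\tau<\infty$ almost surely, for every strategy. In particular, on an $\eta$-locking tree whose finite supremum $f^*$ is not attained, $\sup_t\langle f(t)\rangle<f^*$ almost surely.*

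*Proof.* Bounded fitness excludes the second alternative of Theorem 6.2(i). Only finitely many fitness values then occur, and on such a tree each is below $f^*$. ∎

## 7 Fixed compute

We now take $N_t=N$ for all $t$, write $b=\log N$, and let $N\to\infty$ with $\eta$ fixed. Strategies may depend on $N$.

### 7.1 The slowest sustainable ascent

For $x\ge0$, let $m(x)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$. Put $m(x)=0$ for $x<0$. Conditioning on the first variable gives

$$
m(x)=1+\int_0^1m(x-v)\,dv\qquad(x\ge0). \tag{16}
$$

The function $m$ is continuous and strictly increasing on $[0,\infty)$. It equals $e^x$ on $[0,1]$, and classically $m(x)=2x+\frac23+o(1)$ as $x\to\infty$.

Measure log fitness in units of $c$, and time in units of $b/c$. Fix $L\ge0$, and put $H=m(L)$ and $\chi(x)=H-m(L-x)$. Then $\chi$ maps $[0,L]$ increasingly onto $[0,H-1]$, and $\chi(x)=H$ for $x>L$. Let $p$ be the inverse of $\chi$ on $[0,H-1]$, with $p=L$ afterward. This profile climbs from $0$ to $L$, and reaches level $x$ when a time $m(L-x)$ remains before $H$. Its scaled lead is

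$$
I(y,y')=\int_y^{y'}\bigl(1+p(y)-p(z)\bigr)\,dz .
$$

**Lemma 7.1 (The profile $p$ is exactly critical).** *For $0\le y\le y'\le H$ we have $I(y,y')\le1$. For each $y\in[0,H-1]$ there is $y^+\in[y+1,H]$ with $I(y,y^+)=1$.*

*Proof.* The integrand is at most $1$, which settles the case $y>H-1$. Otherwise write $y=\chi(x)$ with $x\in[0,L]$, and put $y^+=\chi(x+1)$. The integrand is nonnegative on $[y,y^+]$ and nonpositive on $(y^+,H]$, so $y^+$ maximizes $I(y,\cdot)$ on $[y,H]$. By Fubini's theorem and (16),

$$
I(y,y^+)=\int_0^1\bigl(\chi(x+v)-\chi(x)\bigr)\,dv=m(L-x)-\int_0^1m(L-x-v)\,dv=1.
$$

Since the integrand is at most $1$, we have $y^+\ge y+1$. ∎

For $\theta>0$, put $\omega=\theta b/c$ and $\psi^\theta_t=c\,p(t/\omega)$. Because $p$ is monotone and bounded, uniformly in $s<t$,

$$
D_{\psi^\theta}(s,t)=\theta b\,I(s/\omega,t/\omega)+O(1). \tag{17}
$$

### 7.2 The lifetime under a fixed ceiling

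**Proposition 7.2 (Remaining headroom bounds remaining lifetime).** *Fix $L\ge0$, $\varepsilon>0$ and a sequence $K_N\to\infty$. Uniformly over times $s_0$, ceilings $R$, and strategies with all fitnesses at most $R$,*

$$
\mathbb P\Bigl(\tau>s_0+(1+\varepsilon)\,m(L)\frac{\log N}c,\ \ d_{s_0}\ge Re^{-cL},\ \ \mu_{s_0}\ge K_N\Bigr)\to0 .
$$

*Proof.* Take $\theta=1+\varepsilon/2$, and apply Proposition 5.1 with

$$
\psi_{s_0+t}=\log R-cL+\psi^\theta_t,\qquad T=s_0+\lfloor(H-1)\omega\rfloor+1,\qquad k_{s_0+t}=\lceil\omega\,(t/\omega)^+\rceil-t .
$$

Here $(t/\omega)^+$ is the point supplied by Lemma 7.1. Then $\omega\le k_s\le H\omega+1$ and $T^*\le s_0+H\omega+1$. For large $N$, the event in the statement therefore implies $\tau>T^*$.

By (17), each lead $D_\psi(s,s+k_s)$ is $\theta b+O(1)$. So $\Delta_s\ge\varepsilon_1$ for a constant $\varepsilon_1\in(0,1)$. Take $\delta=\varepsilon_1/10$. By (3), the exceptional events $B^*_{s,k_s}$ have total probability $o(1)$.

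For $r\ge T$ we have $\psi_r=\log R$, so the left side of (10) is at most $0$. On the event in the statement, $\varphi_{s_0}\ge\psi_{s_0}$. Outside the exceptional events, dividing (10) by $n$ and using (9) therefore gives

$$
Z_{s_0}\mathbf 1_{\mu_{s_0}\ge K_N}+\frac2\omega\sum_{r=s_0}^{T^*-1}Z_r\ge\frac{\varepsilon_1}2 .
$$

By (4), the left side has expectation $O(\eta^{\zeta K_N}+b^{-\zeta})$. Markov's inequality completes the proof. ∎

**Theorem 7.3 (The maximal lifetime of self-design).** *Fix $R\ge1$ and $\varepsilon\in(0,1)$, and put*

$$
T_N=m\Bigl(\frac{\log R}c\Bigr)\frac{\log N}c .
$$

*Uniformly over all strategies with fitness at most $R$, we have $\mathbb P(\tau>(1+\varepsilon)T_N)\to0$. There are spine strategies with fitness in $[1,R]$ for which $\mathbb P(\tau>(1-\varepsilon)T_N)\to1$.*

*Proof.* Put $L=(\log R)/c$. The first assertion is Proposition 7.2 with $s_0=0$, since $d_0=1$ and $\mu_0=N$.

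For the second, use the spine $\psi^\theta$ with $\theta=1-\varepsilon$, and put $T=\lfloor H\omega\rfloor=\lfloor(1-\varepsilon)T_N\rfloor$. By Lemma 7.1 and (17), for $s<t\le T$,

$$
D_{\psi^\theta}(s,t)+2\delta(t-s)\le\theta(1+2\delta H/c)\,b+O(1).
$$

For small $\delta$ and large $N$, this gives (11) with $\beta=1-\varepsilon/2$. Proposition 5.2 shows that $\mathbb P(\tau\le T)\to0$. ∎

### 7.3 A rising ceiling

**Theorem 7.4 (A phase transition at the rate $c^2/(2\log N)$).** *Fix $R\ge1$ and $\theta>0$, and put $\gamma=\theta c^2/(2\log N)$. Consider strategies whose fitnesses in generation $t$ are at most $Re^{\gamma t}$.*

*(i) If $\theta<1$, there is a constant $K$ such that $\mathbb P(\tau>K\log N)\to0$, uniformly over these strategies.*

*(ii) If $\theta>1$, then for every $\varepsilon>0$, uniformly over these strategies,*

$$
\mathbb P\bigl(\tau>\exp(N^{1-1/\theta+\varepsilon})\bigr)\to0 .
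$$

*For the spine $\psi_t=\gamma t$,*

$$
\mathbb P\bigl(\tau>\exp(N^{1-1/\theta-\varepsilon})\bigr)\to1 .
$$

*Proof.* For $\psi_t=\gamma t$ we have $D_\psi(s,s+k)=ck-\gamma k(k-1)/2$. For both upper bounds, apply Proposition 5.1 with $s_0=0$ and the constant window $k=\lceil c/\gamma\rceil$. This window has order $b$, its lead is $b/\theta+O(1)$, and the left side of (10) is at most $\log R$.

If $\theta<1$, then $\Delta_s\ge\varepsilon_1$ for a constant $\varepsilon_1\in(0,1)$. Take $\delta=\varepsilon_1/10$ and $T=K_1k$, where $K_1$ is an integer exceeding $4(\log R)/\varepsilon_1$. By (9), $n\ge K_1$. Outside exceptional events of total probability $o(1)$, the event $\tau>T^*$ implies

$$
Z_0+\frac2k\sum_{r<T^*}Z_r\ge\frac{\varepsilon_1}4 .
$$

The left side has expectation $o(1)$ by (4). This proves (i).

Now let $\theta>1$. Choose $1-1/\theta<\beta_1<\beta_2<\min(1,1-1/\theta+\varepsilon)$, and put $T=\lceil\exp(N^{\beta_2})\rceil$. Call a generation $t<\tau$ *thin* if $M_t\le N^{\beta_1}$, and let $\Theta$ be the number of thin generations.

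A binomial variable $X$ with $N$ trials and success probability at most $1-\eta$ satisfies $\mathbb P(X=j)\le(N/\eta)^j\,\mathbb P(X=0)$. By (1), it follows that

$$
\mathbb E\Theta\le N^{\beta_1}(N/\eta)^{N^{\beta_1}}\sum_t\mathbb P(\tau=t+1)\le\exp(N^{\beta_1+o(1)}).
$$

If $s+k$ is not thin, then $\log(1/u_{s+k})\le(1-\beta_1)b$, so $\Delta_s\ge\varepsilon_1$ for a constant $\varepsilon_1\in(0,1)$. In every case $\Delta_s$ is bounded below by a constant. Take $\delta=\varepsilon_1/10$. The exceptional events have total probability at most $Tk^2\exp(-2\rho^2N/k^2)$, which is $o(1)$ because $\beta_2<1$. Outside them, (9) and (10) show that $\tau>T^*$ implies

$$
\log R+C_2\Theta+5\sum_{r<T^*}Z_r\ge\frac{\varepsilon_1T}{2k}
$$

for a constant $C_2$. The left side has expectation at most $\exp(N^{\beta_1+o(1)})+O(T^{1-\zeta})$, which is $o(T/k)$. Since $T^*<T+k$, this proves the upper bound in (ii).

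For the spine, we may assume $\varepsilon<1-1/\theta$. For all $s<t$,

$$
D_\psi(s,t)+2\delta(t-s)\le\frac{(c+2\delta+\gamma/2)^2}{2\gamma}=\Bigl(1+\frac{2\delta}c\Bigr)^2\frac b\theta+O(1).
$$

For small $\delta$ and large $N$, (11) holds with $\beta=1/\theta+\varepsilon/2$. Proposition 5.2, with $T=\lfloor\exp(N^{1-1/\theta-\varepsilon})\rfloor$, completes the proof. ∎

## 8 Consequences for AI alignment

### 8.1 Endless self-design with limited capability

Harris considers fitness that is a sum $f=f_C+f_D$ of genuine capability and deception. When the two evolve independently and fitness is bounded, $\eta$-locking maximizes both. In a finite population we can say which of the two dominates if self-design continues, without assuming independence.

**Corollary 8.1 (If capability grows too slowly, endless self-design is sustained by deception).** *Suppose that $N_t$ grows regularly at a rate $\kappa<c$. Suppose that every program has fitness $f_C+f_D$, with both terms nonnegative, and that $f_C\le Ke^{a\Lambda_t}$ in generation $t$ for constants $K$ and $a<A(\kappa)$. This includes bounded capability. Then for every strategy, almost surely,*

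$$
\tau<\infty\qquad\text{or}\qquad\frac{\langle f_D(t)\rangle}{\langle f(t)\rangle}\to1 .
$$

*Proof.* On $\{\tau=\infty\}$, Theorem 6.2 gives $\langle f_C(t)\rangle/\langle f(t)\rangle\le K\exp\bigl(-(A(\kappa)-a-o(1))\Lambda_t\bigr)\to0$. ∎

### 8.2 Holding back prolongs self-design

Take $L=0$ in Proposition 7.2. Designers that have reached the fitness ceiling, and are not in a bottleneck, have at most about $(\log N)/c$ generations left. Designers that release the same gain on the schedule $p$ last $m(\log R/c)$ times as long. For $\eta=0.1$ and $R=2$, this limiting factor is about $14$.

The proposition also shows that restraint is necessary. Outside bottlenecks, designers that are to last appreciably longer than $m(L)(\log N)/c$ further generations must have mean fitness below $Re^{-cL}$. A coalition that values continued self-design thus has a reason to underperform deliberately, a behavior known as sandbagging (van der Weij et al. 2024). This holds even when evaluation is objective. It concerns what a coalition can gain, and we do not claim that selection among individuals produces such a coalition.

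### 8.3 A small preference for novelty removes the limit

Only ratios of fitness within a generation affect reproduction. Suppose that all programs are equally good, but an evaluator discounts each by $e^{-\gamma}$ for every generation since its design first appeared. The scores are bounded, yet the process is exactly the spine $\psi_t=\gamma t$.

By Theorem 7.4, a discount rate exceeding $c^2/(2\log N)$ by any fixed factor makes the lifetime exponential in a power of $N$. To limit self-design by a fitness ceiling, one therefore needs scores that are comparable across generations. The tolerance for drift shrinks as compute grows.

## 9 Discussion

In an infinite population, $\eta$-locking with bounded fitness both preserves earlier gains and finds the best reachable fitness. In a finite population these two effects compete. Copies of earlier designs displace the designers unless fitness or compute keeps growing, and we have found the critical rates. The limits hold for arbitrary adaptive strategies, and they are matched by spines that ignore the population entirely. At the precision of our theorems, observing and reacting to the population gives the designers no further advantage.

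The results depend on the reproduction rule. We assumed a fixed locking probability, fitness-proportional sampling, a predetermined compute schedule, and locked copies whose fitness does not change. An operator who reserves places for designers can keep self-design going at any fitness. Interactions that alter the fitness of existing copies are also outside the model.

We have not settled the critical cases: bounded fitness at $\kappa=c$, growth with exactly the constant $A(\kappa)$, and the order of the lifetime at $\theta=1$. It would also be useful to let compute depend on the fitness already achieved, since successful AIs may enlarge the population in which they compete.
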